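# Reactive Control Synthesis for Nondeterministic Systems With Counting Constraints: A Bounded Integrality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ copies of a finite, time-invariant transition system with $m$ state-action pairs. A central controller observes all copies, and an adversary resolves the nondeterminism of each copy separately. We prove that the copies can follow any feedback controller for the fluid relaxation forever, with every count in error by at most $m^2 4^m$. No stability, mixing or connectivity is assumed. As a result, reactive counting problems can be solved to any prescribed fraction of the population at an offline cost that does not depend on $N$. We also show that the exponential dependence on $m$ is necessary, and that the theorem fails if a common disturbance switches the dynamics.

## I. Introduction

Large collections of similar systems are often coupled only by limits on how many of them may be in a given condition at once. Nilsson and Ozay [1] called such limits *counting constraints*. They represented the collection as a histogram on one finite abstraction, and obtained open-loop schedules from an integer program whose size does not depend on the number of subsystems. Their method needs a deterministic abstraction, which they obtain from incremental stability and small disturbances. They left nondeterministic abstractions and reactive solutions as an open direction.

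**Example 1.** An aggregator operates $N$ thermostatically controlled loads (TCLs). Each temperature must stay in a dead band, and the number of loads that are on must stay between two bounds. Occupants open doors and windows, so the current temperature cell and mode of a load determine only a set of possible next cells. The disturbances may then drive many loads to the edge of the dead band together, and the aggregator has to react.

With nondeterminism the counting problem becomes a game on histograms, and the size of the game grows with $N$. The natural remedy is to treat the population as a divisible fluid. It is not clear that this is valid, even approximately. The controller must round at every step, and the adversary sees each rounding error. It can try to store the unfavorable errors and cancel the favorable ones, and it has unlimited time to do so.

We show that the controller can always prevent such accumulation. Suppose that the subsystem is finite and time-invariant with $m$ state-action pairs, that disturbances act on each subsystem separately, and that the controller observes all states. Then the following hold.

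- Every fluid controller can be implemented by $N$ subsystems with an error of at most $m^2 4^m$ subsystems in every count, at all times. More generally, populations of any two sizes approximately simulate each other (Theorems 1 and 2).
- The fluid relaxation of the reactive counting problem is exact up to this constant (Theorem 3). For a prescribed relative accuracy, one finite game serves all larger populations (Theorem 4).
- The worst-case gap is $2^{\Theta(m)}$. On some systems the fluid model is wrong by $N/8$ subsystems until $N$ is exponential in $m$ (Theorem 5).

Work following [1] has treated counting temporal logics for action-deterministic robots [2], co-safe counting specifications for stochastic agents [3], and finite-horizon chance constraints [4]. Mean-field error bounds such as [5], [6] allow stochastic, coupled dynamics but depend on the horizon. The closest of these is the $O(N^{-1/2})$ bound of [6] for finite-horizon games between teams. Infinite-horizon games with a continuum of agents appear in [7], with the qualitative goal of concentrating almost all mass in a target, and in [8]. Finite populations with adversarial nondeterminism are studied in [9], where all agents receive the same input. To our knowledge, it was not known that the finite and fluid counting games have the same value even as $N\to\infty$.

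Bounded-error online rounding is known for the chairman assignment and carpool problems [10], [11], where an assigned unit never moves again. It is also known for load balancing [12], where tokens may wait. Here the dynamics and the adversary move the errors around. We borrow three tools: approximate alternating simulation [13], Frank's discrete separation theorem [14], and the classical uncrossing technique [15], [16]. The new ingredient is a strictly submodular Lyapunov function for the predecessor map of an arbitrary transition system.

### A. Overview and Paper Structure

Section II fixes notation and Section III states the problem. Section IV introduces the Lyapunov function, which gives each set of states an error budget, and uses it to relate populations of different sizes. Section V derives controllers, and Section VI examines how large the error must be. Section VII treats several classes of subsystems, Section VIII gives examples, and Section IX concludes. The longer proofs are in the appendix.

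## II. Notation and Preliminaries

For a finite set $A$, a vector $x\in\mathbb R^A$ and $S\subset A$, we write $x(S)=\sum_{i\in S}x_i$. The probability vectors on $A$ form $\Delta_\infty(A)$, and those with entries in $\frac1N\mathbb Z$ form $\Delta_N(A)$. For probability vectors,
$$\operatorname{dist}(x,y)=\max_{S\subset A}\big(x(S)-y(S)\big)=\tfrac12\|x-y\|_1 .$$
We use the convention $1/\infty=0$.

### A. Transition Systems

Let $\Sigma=(\mathcal Q,\mathcal U,\longrightarrow)$ be a finite transition system. For a pair $z=(q,\mu)$, let $\operatorname{Post}(z)$ be the set of successors of $q$ under the action $\mu$. Let $\mathcal Z$ be the set of pairs that have a successor, and let $\mathcal Z_q$ consist of those with state $q$. We assume that every $\mathcal Z_q$ is nonempty and set $m=|\mathcal Z|$, so that $|\mathcal Q|\le m$.

### B. Submodular Functions

Two subsets of the same ground set are *incomparable*, written $S\parallel T$, if neither contains the other. For a set function $g$, put
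$$\nabla g(S,T)=g(S)+g(T)-g(S\cap T)-g(S\cup T).$$
This quantity vanishes on comparable pairs. The function $g$ is *submodular* if $\nabla g\ge0$ and *supermodular* if $\nabla g\le 0$.

**Proposition 1 (Frank [14]; see also [15, Ch. 46]).** *Let $\varphi$ be supermodular and $\psi$ submodular on the subsets of a finite set $A$, with $\varphi\le\psi$ and $\varphi(\emptyset)=\psi(\emptyset)=0$. Then some $x\in\mathbb R^A$ satisfies $\varphi(S)\le x(S)\le\psi(S)$ for all $S$. If $\varphi$ and $\psi$ are integer-valued, $x$ can be chosen integral.*

## III. The Reactive Counting Problem

At each time the controller gives every subsystem an action. The disturbance then picks a successor for every subsystem. It knows the whole history, and its choice for one subsystem does not restrict its choice for another.

**Definition 1.** For $N\in\{1,2,\dots,\infty\}$, the **aggregate system** $\Gamma_N$ has states $w\in\Delta_N(\mathcal Q)$. The inputs admissible at $w$ are
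$$\mathcal R_N(w)=\{r\in\Delta_N(\mathcal Z): r(\mathcal Z_q)=w_q\text{ for all }q\}.$$
The successor set $\mathcal P_N(r)$ consists of the vectors in $\Delta_N(\mathcal Q)$ of the form $\sum_z r_zp_z$, where each $p_z$ is a probability vector supported on $\operatorname{Post}(z)$. We call $\Gamma_\infty$ the **fluid system**.

For finite $N$, integrality of transportation polytopes shows that $\mathcal P_N(r)$ is exactly the set of normalized histograms that the disturbance can produce. By the supply-demand theorem for bipartite graphs [15], a vector $w'\in\Delta_N(\mathcal Q)$ lies in $\mathcal P_N(r)$ if and only if
$$w'(S)\le r\big(\{z:\operatorname{Post}(z)\cap S\neq\emptyset\}\big)\quad\text{for all }S\subset\mathcal Q. \tag{1}$$

A *controller* maps each history $w(0),\dots,w(s)$ to an input $r(s)\in\mathcal R_N(w(s))$. Ignoring identities loses nothing, since a controller can maintain any labeling that is consistent with the observed histograms. A *counting constraint* is a pair $(X,\rho)$ with $X\subset\mathcal Z$. It allows at most $\rho N$ subsystems in $X$.

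**Problem 1.** Given $\Sigma$, a finite $N$, an initial state $w\in\Delta_N(\mathcal Q)$ and constraints $(X_l,\rho_l)$ for $l=1,\dots,L$, find a controller that ensures $r(s)(X_l)\le\rho_l$ for all $s$, all $l$ and all disturbances.

For $N\le\infty$, the optimal violation is
$$v_N(w)=\inf_{\text{controllers}}\ \sup_{\text{disturbances}}\ \sup_{s\ge0}\ \max_l\big(r(s)(X_l)-\rho_l\big).$$
For finite $N$ the violation takes finitely many values. The infimum is therefore attained, and Problem 1 is solvable exactly when $v_N(w)\le0$.

## IV. Abstracting the Population Size

### A. Certificates

Let $\mathcal L$ be the disjoint union of the power sets of $\mathcal Q$ and $\mathcal Z$. The two empty sets and the sets $\mathcal Q$ and $\mathcal Z$ are called *trivial*. Define $\operatorname{Pre}:\mathcal L\to\mathcal L$ by
$$\operatorname{Pre}(S)=\begin{cases}\{z:\operatorname{Post}(z)\cap S\ne\emptyset\}, & S\subset\mathcal Q,\\ \{q:\mathcal Z_q\subset S\}, & S\subset\mathcal Z.\end{cases}$$
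In both cases, $\operatorname{Pre}(S)$ is the set from which the controller cannot prevent entry into $S$ in the next half-step. The map preserves inclusions and sends trivial sets to trivial sets.

**Definition 2.** A **certificate** for $\Sigma$ is a function $g:\mathcal L\to[0,\infty)$ that vanishes on the trivial sets and satisfies
$$g(\operatorname{Pre}(S))\le g(S)\quad\text{for all }S\in\mathcal L, \tag{2}$$
$$\nabla g(S,T)\ge1\quad\text{whenever }S\parallel T. \tag{3}$$
The least value of $\max g$ over all certificates is denoted $\kappa=\kappa(\Sigma)$.

The number $g(S)$ will bound the excess of subsystems in $S$ over a reference. Condition (2) makes the budgets survive the dynamics, and (3) leaves room for rounding. Each condition is easy to meet alone. Our first result is that they can always be met together.

**Theorem 1.** *Every $\Sigma$ as in Section II-A has a certificate, and $\kappa(\Sigma)\le m^2 4^m$.*

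The idea is as follows. By duality, an obstruction is a stationary distribution of sets that are moved by $\operatorname{Pre}$ and, at a positive rate, uncrossed from $S\parallel T$ to $S\cap T$ and $S\cup T$. Consider the probability that two independent samples are incomparable. The map $\operatorname{Pre}$ cannot increase it, and uncrossing strictly decreases it, which contradicts stationarity.

An optimal certificate is the solution of a linear program of size $2^{O(m)}$. It depends on neither $N$ nor the specification.

### B. Relations Between Populations of Different Sizes

We use the following form of approximate alternating simulation [13].

**Definition 3.** $\Gamma_N$ from $w$ **$\epsilon$-tracks** $\Gamma_M$ from $\tilde w$ if there is a relation $\sim$ between their states, with $w\sim\tilde w$, such that for all $x\sim y$ and all $\tilde r\in\mathcal R_M(y)$ there is an $r\in\mathcal R_N(x)$ for which

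1. $\operatorname{dist}(r,\tilde r)\le\epsilon$, and
2. every $x'\in\mathcal P_N(r)$ satisfies $x'\sim y'$ for some $y'\in\mathcal P_M(\tilde r)$.

**Theorem 2.** *Let $N,M\in\{1,2,\dots,\infty\}$, $w\in\Delta_N(\mathcal Q)$ and $\tilde w\in\Delta_M(\mathcal Q)$. Then $\Gamma_N$ from $w$ $\epsilon$-tracks $\Gamma_M$ from $\tilde w$ with*
$$\epsilon=\operatorname{dist}(w,\tilde w)+\frac{\kappa}{\min(N,M)}. \tag{4}$$

The relation is explicit. Take an optimal certificate $g$, let $\gamma$ vanish on the trivial sets, and for all other sets let
$$\gamma(S)=\operatorname{dist}(w,\tilde w)+\frac{g(S)}{\min(N,M)}. \tag{5}$$
Then $x\sim y$ means that $x(S)\le y(S)+\gamma(S)$ for all $S\subset\mathcal Q$. The theorem applies in both directions, although the two directions use different relations.

## V. Solving the Reactive Counting Problem

### A. Control Strategy Extraction

To control $\Gamma_N$, we run a controller on an internal model $\Gamma_M$ and choose the model's disturbances ourselves.

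> **Algorithm 1: Switching protocol at time $s$.**
> 1. Obtain $\tilde r(s)\in\mathcal R_M(\tilde w(s))$ from the model controller.
> 2. Select $r(s)\in\mathcal R_N(w(s))$ with $r(s)(S)\le\tilde r(s)(S)+\gamma(S)$ for all $S\subset\mathcal Z$.
> 3. Apply $r(s)$ and observe $w(s+1)$.
> 4. Select $\tilde w(s+1)\in\mathcal P_M(\tilde r(s))$ with $w(s+1)\sim\tilde w(s+1)$, and report it to the model controller.

The proof of Theorem 2 shows that both selections are always possible. The model trajectory is a legal trajectory of $\Gamma_M$, so it has every property that the model controller enforces. This gives the following.

**Corollary 1.** *Let $\Phi$ be any set of infinite input sequences, and suppose that a controller enforces $\Phi$ in $\Gamma_M$ from $\tilde w$. Under Algorithm 1, every input sequence of $\Gamma_N$ from $w$ stays within the distance (4) of some member of $\Phi$ at all times.*

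For $M=\infty$ and $\tilde w=w$, every count stays within $\kappa$ subsystems of its fluid value.

**Remark 1.** Algorithm 1 uses only the current reference input. The reference may therefore depend on an external signal revealed online, such as a power request, provided that the signal does not change $\Sigma$.

### B. The Fluid Relaxation

For counting constraints the relaxation errs in only one direction.

**Theorem 3.** *For all counting constraints, all finite $N$ and all $w\in\Delta_N(\mathcal Q)$,*
$$v_\infty(w)\le v_N(w)\le v_\infty(w)+\frac{\kappa}{N}.$$

Thus Problem 1 has no solution if $v_\infty(w)>0$. Otherwise it has a solution once every bound is raised by $\kappa$ subsystems, whatever the values of $N$ and $L$.

**Remark 2.** Constraints with $\rho_l=0$ need not be relaxed. Delete the pairs in $X_l$. Then repeatedly delete each state with no remaining pair, together with all pairs that can lead to it. No solution, finite or fluid, puts mass on a deleted pair. The theorems can therefore be applied to the system that remains.

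### C. Synthesis Independent of the Population Size

The fluid system has infinitely many states, but by Theorem 2 a population of fixed size is a finite abstraction of it.

**Theorem 4.** *Fix $\Sigma$, constraints $(X_l,\rho_l)_{l\le L}$ and $\epsilon\in(0,1]$. Let $M=\lceil (m^24^m+m)/\epsilon\rceil$. With $L\cdot2^{O(m^2)}\epsilon^{-O(m)}$ arithmetic operations one can compute an optimal certificate, the function $v_M$, and an optimal state-feedback controller for $\Gamma_M$.*

*For every $N$ with $M\le N\le\infty$ and every $w\in\Delta_N(\mathcal Q)$, let $\tilde w\in\Delta_M(\mathcal Q)$ be obtained by rounding each entry of $w$ up or down. Then $|v_N(w)-v_M(\tilde w)|\le\epsilon$, and Algorithm 1 has violation at most $v_N(w)+2\epsilon$.*

*Proof.* The system $\Gamma_M$ has at most $(M+1)^m$ states and at most $(M+1)^m$ inputs, and its transitions are given by (1). There are at most $(M+1)^m$ possible levels of violation. For each level, compute the maximal robustly controlled invariant set by the usual fixed-point iteration. At each state, use the safe input for the lowest feasible level. This gives $v_M$ and an optimal controller within the stated cost.

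Since $\operatorname{dist}(w,\tilde w)\le m/M$, the distance (4) is at most $\epsilon$. Corollary 1, applied in both directions, gives $|v_N(w)-v_M(\tilde w)|\le\epsilon$. It also bounds the violation of Algorithm 1 by $v_M(\tilde w)+\epsilon$. ∎

For $N<M$, the same iteration solves $\Gamma_N$ exactly within the same cost.

**Remark 3.** The same $M$ works for counting temporal logic [2]. Let $\phi$ be a negation-free LTL formula over propositions $r(X)\le\rho$, and let $\phi^\epsilon$ be obtained by raising every threshold by $\epsilon$. Let $N\ge M$. If $\Gamma_M$ cannot enforce $\phi^\epsilon$ from $\tilde w$, then $\Gamma_N$ cannot enforce $\phi$ from $w$. If it can, Algorithm 1 enforces $\phi^{2\epsilon}$. Both statements follow from Corollary 1.

## VI. Analysis of the Error Bound

### A. Converse Result

A single rounding step misplaces fewer than $m$ subsystems, so one might expect a polynomial bound on the total error. This is false for every controller, even with only two constraints.

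**Theorem 5.** *There is an absolute constant $c$ with the following property. For every integer $k\ge2$ there are a transition system with $m\le ck$, two counting constraints with $\rho_1=\rho_2=\frac12$, and an initial state $w$ concentrated on one state, such that $v_\infty(w)=0$ and*
$$N\,v_N(w)\ge\min\big(N/8,\ 2^{k-4}\big)\quad\text{for every finite }N.$$

By Theorems 1, 3 and 5, the largest possible gap $N(v_N-v_\infty)$ over systems with at most $m$ pairs is $2^{\Theta(m)}$. The same holds for the largest value of $\kappa$.

### B. Deterministic Subsystems

Structure can make $\kappa$ much smaller. The next result covers strongly connected deterministic abstractions. For these, Theorem 2 rounds a fluid trajectory that is revealed one step at a time.

**Proposition 2.** *If $\Sigma$ is deterministic and every transition lies on a cycle, then $\kappa\le m^2|\mathcal Q|^2/2$.*

*Proof.* Choose a simple cycle through each $z\in\mathcal Z$. Let $\pi_z\ge1$ be the number of chosen cycles that use $z$, and put $\pi_q=\pi(\mathcal Z_q)$ and $P=\pi(\mathcal Z)\le m|\mathcal Q|$. Flow conservation gives $\pi(\operatorname{Pre}(S))=\pi(S)$ for $S\subset\mathcal Q$. For $S\subset\mathcal Z$, the definition gives $\pi(\operatorname{Pre}(S))\le\pi(S)$.

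Let $g(S)=P\pi(S)-\pi(S)^2/2\le P^2/2$. This is increasing in $\pi(S)$, so (2) holds. For $S\parallel T$ we have $\nabla g(S,T)=\pi(S\setminus T)\,\pi(T\setminus S)\ge1$. Resetting $g$ to zero on the trivial sets preserves (2) and (3). ∎

## VII. Extension to Several Classes

Suppose that class $h$ consists of $N_h$ copies of a system $\Sigma^h$. The joint fluid model has one histogram per class, and its controller may couple the classes arbitrarily. By Remark 1, Algorithm 1 can be run separately for each class, starting from the true initial histograms. Every count over the whole population then stays within $\sum_h\kappa(\Sigma^h)$ of its fluid value. The errors of different classes therefore only add.

## VIII. Examples

### A. Separate and Common Disturbances

All subsystems start in a state $p$. The disturbance may keep each of them there or move it to a state $e$. At $e$, the controller sends it to one of two absorbing states $a$ and $b$, each of which may hold half of the population.

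The fluid controller splits evenly. If the disturbance releases one subsystem at a time, rounding this rule with a fixed tie-break sends everything to the same state. Alternating between $a$ and $b$ repairs the error. Theorem 2 says that such a repair exists for every transition system.

Now let $a$ and $b$ lead to absorbing states *good* and *bad*. A common signal, chosen by the adversary at each step, names one of $a$ and $b$. The named state leads to *bad* and the other leads to *good*. Even splitting still keeps at most half of the fluid in *bad*. With finitely many subsystems, the adversary releases them one at a time and always names the occupied state. All of them end in *bad*, so the gap is $N/2$ for every $N$. Hence Theorems 2 and 3 do not extend to common disturbances that switch the dynamics.

### B. Application Example: TCL Scheduling

Return to Example 1. Partition the temperature axis into finitely many cells, and let $\operatorname{Post}(q,\mu)$ contain every cell that can be reached from $q$ in one sampling period under mode $\mu$. The sampled and quantized trajectories are then trajectories of $\Sigma$, with no stability assumption on the loads.

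Remark 2 enforces the dead bands exactly at the sampling instants. Any power bounds that the fluid model can guarantee are then guaranteed by Algorithm 1 to within $\kappa$ loads. This includes bounds that follow an online request. An infeasibility verdict from Theorem 3 applies to the chosen abstraction, which may be conservative for the continuous loads.

## IX. Conclusion

For finite, time-invariant subsystems with separate adversarial disturbances, indivisibility costs a bounded number of subsystems over an infinite horizon. Controllers can therefore be transferred between population sizes. Reactive counting problems can be solved to any relative margin at an offline cost independent of the population.

The general constant is too large to be useful for abstractions with thousands of states, and Theorem 5 shows that no general argument can make it subexponential. Practical bounds must come from structure, as in Proposition 2. Finding small certificates for abstractions of monotone or contracting systems is a natural next step.

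## Appendix: Proofs

For $R\in\mathcal L$, let $\chi_R(S)=1$ if $S\parallel R$ and $\chi_R(S)=0$ otherwise. In particular, $\chi_R(S)=0$ when $R$ and $S$ have different ground sets.

**Lemma 1.** *If $S\parallel T$, then $\nabla\chi_R(S,T)\ge0$ for every $R$, and $\nabla\chi_R(S,T)=1$ for $R\in\{S,T\}$.*

*Proof.* We may assume that $R$ has the same ground set as $S$ and $T$.

If $R$ is comparable with both $S$ and $T$, then it contains both or is contained in both, because $S\parallel T$. It is then comparable with $S\cap T$ and with $S\cup T$.

If $R$ is comparable with exactly one of them, then $R\subset S\cup T$ or $R\supset S\cap T$. At most one of the two subtracted terms is then nonzero.

If $R$ is comparable with neither, the inequality is immediate. Finally, for $R=S$ the only nonzero term is $\chi_S(T)=1$, and likewise for $R=T$. ∎

### Proof of Theorem 1

Let $K=|\mathcal L|\le2^{m+1}$ and $\bar\kappa=m^2K^2/4\le m^24^m$. It suffices to find $g\in[0,\bar\kappa]^{\mathcal L}$ satisfying (2) and (3). Indeed, resetting $g$ to zero on the trivial sets preserves (2), since their images are trivial. It preserves (3), since trivial sets occur there only with a minus sign.

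Suppose that no such $g$ exists. By separation, there are multipliers $a_S\ge0$ for $S\in\mathcal L$, and $u_{ST}\ge0$ for unordered pairs $S\parallel T$, such that
$$\sum_Sa_S\big(g(S)-g(\operatorname{Pre}(S))\big)+\sum_{S\parallel T}u_{ST}\big(\nabla g(S,T)-1\big)<0 \tag{6}$$
for all $g\in[0,\bar\kappa]^{\mathcal L}$. Writing $\delta_S$ for the unit vectors of $\mathbb R^{\mathcal L}$, define
$$\hat a=\sum_Sa_S\,\delta_{\operatorname{Pre}(S)},\qquad D=\sum_{S\parallel T}u_{ST}\,(\delta_S+\delta_T-\delta_{S\cap T}-\delta_{S\cup T}),$$
$$\nu=a-\hat a+D,\qquad U=\sum_{S\parallel T}u_{ST}.$$
The entries of $\nu$ sum to zero, and so do those of $D$. For their positive and negative parts we may thus write
$$b=\|\nu^+\|_1=\|\nu^-\|_1,\qquad d=\|D^+\|_1=\|D^-\|_1.$$
The left side of (6) equals $\langle\nu,g\rangle-U$. Maximizing over $g$ gives $\bar\kappa b<U$. We derive the opposite inequality.

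**Step 1: Bounding $U$.** Let $\omega(S)=|S|\,|S^C|$, with the complement taken in the ground set of $S$. Then $0\le\omega\le m^2/4$, and $\nabla\omega(S,T)=2|S\setminus T|\,|T\setminus S|\ge2$ for $S\parallel T$. Hence
$$2U\le\langle\omega,D\rangle\le m^2d/4. \tag{7}$$

**Step 2: Bounding $a$.** Subtracting a constant from $a$ along a periodic orbit of $\operatorname{Pre}$ does not change $a-\hat a$. We may therefore assume that $a$ vanishes somewhere on every periodic orbit.

Let $t(S)\le K-1$ be the least $j\ge0$ such that $a$ vanishes at $\operatorname{Pre}^j(S)$. If $a_S>0$, then $t(S)-t(\operatorname{Pre}(S))=1$. Therefore
$$\|a\|_1=\langle t,a-\hat a\rangle=\langle t,\nu-D\rangle\le(K-1)(b+d). \tag{8}$$

**Step 3: Counting incomparable pairs.** Consider the symmetric bilinear form
$$I(x,y)=\sum_{R,S}x_R\,y_S\,\chi_R(S).$$
Since $\operatorname{Pre}$ preserves inclusions and exchanges the two ground sets, $\operatorname{Pre}(R)\parallel\operatorname{Pre}(S)$ implies $R\parallel S$. Thus $I(\hat a,\hat a)\le I(a,a)$.

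Put $y=\hat a+\nu^+$ and $y'=a+\nu^-$. These vectors are nonnegative, and $y-y'=D$. We have $I(y,y)\le I(a,a)+2\|a\|_1b+b^2$ and $I(y',y')\ge I(a,a)$, so
$$I(y,y)-I(y',y')\le2\|a\|_1b+b^2. \tag{9}$$
On the other hand, Lemma 1 gives
$$I(y,y)-I(y',y')=I(y+y',D)=\sum_R(y_R+y'_R)\sum_{S\parallel T}u_{ST}\nabla\chi_R(S,T)\ \ge\ \sum_Ry_R\sum_{T:\,T\parallel R}u_{RT}.$$
Both $y_R$ and $\sum_Tu_{RT}$ are nonnegative and at least $D_R$. By the Cauchy–Schwarz inequality,
$$I(y,y)-I(y',y')\ge\sum_R(D_R^+)^2\ge d^2/K. \tag{10}$$

**Step 4: Conclusion.** Combining (8)–(10) yields
$$d^2\le2K(K-1)\,bd+(2K^2-K)\,b^2.$$
If $d>2K^2b$, dividing by $d^2$ gives $1<(1-1/K)+1/(2K^2)$, which is false. Hence $d\le2K^2b$. Now (7) gives $U\le m^2K^2b/4=\bar\kappa b$, a contradiction. ∎

### Proof of Theorem 2

Let $\gamma$ be given by (5). The indicator of the nontrivial sets is submodular and satisfies (2). Therefore $\gamma\le\epsilon$, $\gamma(\operatorname{Pre}(S))\le\gamma(S)$, and
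$$\nabla\gamma(S,T)\ge\max(1/N,1/M)\quad\text{for }S\parallel T. \tag{11}$$

Write $\lfloor t\rfloor_N=\lfloor Nt\rfloor/N$ and $\lceil t\rceil_N=\lceil Nt\rceil/N$, both being the identity for $N=\infty$. We use one observation. If $\nabla\psi\ge1/N$ on incomparable pairs, then $\lfloor\psi\rfloor_N$ is submodular. Indeed, for finite $N$, rounding lowers $\nabla\psi(S,T)$ by less than $2/N$. The result is a multiple of $1/N$ that exceeds $-1/N$, so it is nonnegative.

Define $\sim$ as after (5). Then $w\sim\tilde w$. Let $x\sim y$ and $\tilde r\in\mathcal R_M(y)$.

*Selecting the input.* For $S\subset\mathcal Z$, put
$$\varphi(S)=x(\operatorname{Pre}(S)),\qquad\psi(S)=\lfloor\tilde r(S)+\gamma(S)\rfloor_N.$$
The function $\varphi$ is supermodular, being a nonnegative combination of the indicators of $\mathcal Z_q\subset S$. The function $\psi$ is submodular by (11) and the observation. Furthermore,
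$$\varphi(S)\le y(\operatorname{Pre}(S))+\gamma(\operatorname{Pre}(S))\le\tilde r(S)+\gamma(S).$$
For finite $N$ the left side is a multiple of $1/N$, so $\varphi\le\psi$ in all cases. Both functions equal $0$ at $\emptyset$ and $1$ at $\mathcal Z$.

Proposition 1, scaled by $N$ when $N$ is finite, gives a vector $r$ with $\varphi(S)\le r(S)\le\psi(S)$ for all $S$. Since $\varphi\ge0$, we have $r\in\Delta_N(\mathcal Z)$. Also $r(\mathcal Z_q)\ge x_q$ for every $q$. Both sides sum to one over $q$, so $r\in\mathcal R_N(x)$. Finally,
$$r(S)\le\tilde r(S)+\gamma(S)\quad\text{for all }S\subset\mathcal Z, \tag{12}$$
which implies $\operatorname{dist}(r,\tilde r)\le\epsilon$.

*Selecting the model successor.* Let $r$ satisfy (12), and let $x'\in\mathcal P_N(r)$. For $S\subset\mathcal Q$, put
$$\varphi'(S)=\lceil x'(S)-\gamma(S)\rceil_M,\qquad\psi'(S)=\tilde r(\operatorname{Pre}(S)).$$
The observation, applied to $\gamma-x'$ with $M$ in place of $N$, shows that $\varphi'$ is supermodular. The function $\psi'$ is submodular, being a nonnegative combination of the indicators of $\operatorname{Post}(z)\cap S\ne\emptyset$. By (1) and (12),
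$$x'(S)\le r(\operatorname{Pre}(S))\le\psi'(S)+\gamma(\operatorname{Pre}(S))\le\psi'(S)+\gamma(S).$$
For finite $M$ the number $\psi'(S)$ is a multiple of $1/M$, so $\varphi'\le\psi'$ in all cases. Both functions equal $0$ at $\emptyset$ and $1$ at $\mathcal Q$.

Proposition 1 gives a vector $y'$ between them, with entries in $\frac1M\mathbb Z$ when $M$ is finite. It is nonnegative, since
$$y'_q=1-y'(\mathcal Q\setminus\{q\})\ge1-\psi'(\mathcal Q\setminus\{q\})\ge0.$$
The upper bound $\psi'$ and (1) show that $y'\in\mathcal P_M(\tilde r)$. The lower bound $\varphi'$ shows that $x'\sim y'$. ∎

### Proof of Theorem 3

The upper bound follows from Corollary 1 with $M=\infty$ and $\tilde w=w$, applied to fluid controllers whose violation approaches $v_\infty(w)$.

For the lower bound, fix an optimal controller for $\Gamma_N$, and let $\mathcal W$ be the set of states that can occur under it from $w$. Each $x\in\mathcal W$ has an input $r^x$ with violation at most $v_N(w)$ and with $\mathcal P_N(r^x)\subset\mathcal W$.

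At a convex combination $\sum_x\lambda_xx$ of points of $\mathcal W$, let the fluid controller use $\sum_x\lambda_xr^x$. The violation is again at most $v_N(w)$. Any successor has the form $\sum_x\lambda_x\sum_zr^x_zp_z$. The tuple $(p_z)_z$ is a convex combination of tuples of point masses, and for each such tuple the inner sum lies in $\mathcal P_N(r^x)$. The successor therefore lies in the convex hull of $\mathcal W$. The fluid controller can thus continue forever, and $v_\infty(w)\le v_N(w)$. ∎

### Proof of Theorem 5

We construct a min-max circuit through which subsystems travel backward, so that linear functions of the histogram evolve according to the circuit. By releasing a single subsystem, the disturbance gains a constant in one such function. The circuit then restores that function at the cost of a factor $1-2^{1-k}$, which lets the gain be repeated about $2^k$ times.

**Step 1: The circuit.** Identify $+1$ and $-1$ with the elements $1$ and $0$ of $\mathbb F_2$. Let $A$ be multiplication by a primitive element of $\mathbb F_{2^{k+1}}$, written in the basis of its powers. Each output bit of $A$ is one input bit or the sum of two, and $A$ permutes the nonzero vectors in a single cycle.

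Extend $A$ to real vectors by computing the sum of two bits as $\max(\min(x,-y),\min(-x,y))$. Then $A(a\sigma)=aA(\sigma)$ for $a>0$ and $\sigma\in\{\pm1\}^{k+1}$.

Let $V$ be the set of variables $h_1,\dots,h_{k+1}$, $b_1,\dots,b_{k+1}$, $u_+$, $u_-$. Put
$$\alpha=\max(u_+,u_-),\qquad\beta=\max_{j\le k}\min(h_j,b_j),$$
$$\operatorname{sel}(x,y)=\max\big(\min(-h_{k+1},x),\ \min(h_{k+1},y)\big).$$
For $x,y\in[-1,1]$, $\operatorname{sel}(x,y)$ equals $x$ if $h_{k+1}=-1$ and $y$ if $h_{k+1}=1$. Define $G:[-1,1]^V\to[-1,1]^V$ by
$$\begin{aligned}h_j'&=h_{j-1}\qquad(\text{with }h_0=h_{k+1}),\\ b_j'&=\operatorname{sel}\big(b_j,\ \max(\min(\alpha,A_j(b)),-\alpha)\big),\\ u_\pm'&=\operatorname{sel}\big(\min(\alpha,\pm\beta),\ \max(\alpha,-\alpha)\big).\end{aligned}$$

For $0\le j\le k$, $\sigma\in\{\pm1\}^{k+1}$ and $a\in(0,1]$, define the vector $\xi_j(\sigma,a)$ by

- $h_{j+1}=1$, and $h_i=-1$ for all other $i$;
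- $b_i=0$ for $i\le j$, and $b_i=a\sigma_i$ for $i>j$;
- $u_+=u_-=a(2^{1-j}-1)$.

Let $\theta=1-2^{1-k}$, let $\mathbf 1$ be the all-ones vector, and let $\sigma^{j\pm}$ be $\sigma$ with entry $j$ set to $\pm1$. We claim that
$$G^{k+1}\xi_0(\sigma,a)=\xi_0(A\sigma,a), \tag{13}$$
$$\xi_j(\sigma,a)=\tfrac12G\xi_{j-1}(\sigma^{j+},a)+\tfrac12G\xi_{j-1}(\sigma^{j-},a)\quad(1\le j\le k), \tag{14}$$
$$G\xi_k(\sigma,a)=\xi_0(\mathbf 1,\theta a). \tag{15}$$

For (13), the first $k$ applications of $G$ leave $b$ unchanged. Application $j$ sets $u_\pm=\pm a\sigma_j$, so $\alpha$ remains $a$. The last application sets $b=aA(\sigma)$ and $u_\pm=a$.

For (14), at $\xi_{j-1}(\sigma,a)$ we have $\alpha=a(2^{2-j}-1)\in[-a,a]$ and $\beta=a\sigma_j$. Each of $u'_+$ and $u'_-$ therefore equals $\alpha$ for one sign of $\sigma_j$ and $-a$ for the other. The average is $a(2^{1-j}-1)$, and the entry $b_j$ averages to zero.

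For (15), we have $h_{k+1}=1$ and $\alpha=-\theta a<0$. Hence all $b'_j$ and both $u'_\pm$ equal $\theta a$.

**Step 2: The transition system.** The formulas for $G$ form a circuit of bounded depth with $O(k)$ wires. Use $\min(x,y)=-\max(-x,-y)$ and insert unary gates to arrange it in layers $0,\dots,J$, with $J$ an absolute constant and still $O(k)$ wires. Layer $0$ is $V$. Each gate $n$ in a higher layer computes $\max_i\varepsilon_in_i$, with signs $\varepsilon_i$ and nodes $n_i$ of the preceding layer. Layer $J$ has one output gate $o_v$ for each $v\in V$.

Give each node $n$ two states $n^+$ and $n^-$. The transitions are as follows, with a single action wherever no controller choice is mentioned.

- Let $n=\max_i\varepsilon_in_i$ be a gate. From $n^+$, the disturbance chooses $i$ and moves the subsystem to an auxiliary state $(n,i)$, which leads to $n_i^{\varepsilon_i}$.
- From $n^-$, the subsystem moves to a single auxiliary state. There the controller chooses $i$ and moves it to $n_i^{-\varepsilon_i}$.
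- For $v\in V$, the state $v^\pm$ leads to $o_v^\pm$.
- There is a *pool* cycle $p_0\to p_1\to\dots\to p_{2J}\to p_0$. The state $p_0$ has two actions $\mu_1,\mu_2$, both leading to $p_1$.
- From $p_{2J-1}$, the disturbance may instead *release* a subsystem to a state $e$. There the controller sends it to $o_{b_1}^+$ or $o_{b_1}^-$.

Thus $m=O(k)$. All subsystems start at $p_0$. Time divides into *laps* of $2J+1$ steps. At the start of a lap, every subsystem is at $p_0$ or at an output state.

Let $\xi^*=\xi_0(\mathbf 1,1)\in\{\pm1\}^V$, and let $X$ consist of the pairs at the states $o_v^{\xi^*_v}$, $v\in V$. The two counting sets are $X_l=X\cup\{(p_0,\mu_l)\}$ for $l=1,2$.

**Step 3: The fluid value.** The fluid controller splits evenly at $p_0$ and at $e$. At the auxiliary state of $n^-$, it assigns to choice $i$ the mass that it observes at $(n,i)$. By induction, $n^+$ and $n^-$ always carry equal mass, so this rule is admissible. Both counts are $\frac12$ at the start of each lap and $0$ at other times. The two counts sum to one at time zero under any controller, so $v_\infty(w)=0$.

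**Step 4: Two inequalities for finite populations.** Fix $N$ and any controller. A *census* is an unnormalized histogram $x$ that occurs under this controller at the start of a lap, for some disturbance. Put
$$\langle\xi,x\rangle=\sum_{v\in V}\xi_v\big(x(o_v^+)-x(o_v^-)\big).$$
Let $H_i(\xi)$ be the maximum of $\langle\xi,x\rangle$ over censuses with at most $i$ subsystems outside the pool. Each $H_i$ is convex, and $H_0=0$. We first show that
$$H_i(G\xi)\le H_i(\xi). \tag{16}$$

Take a history that ends in a census attaining $H_i(G\xi)$. Evaluate the circuit at $\xi$, and give $n^\pm$ the value of $n$ multiplied by $\pm1$. During the next lap, let the disturbance choose a maximizing input at every $n^+$ and release nothing. The value of $n^-$ is the minimum over the controller's choices, so no subsystem loses value between the outputs and layer $0$. The next census $x^0$ therefore satisfies $\langle\xi,x^0\rangle\ge H_i(G\xi)$, which proves (16).

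Next let $i<N$ and $\xi=\frac12(\xi^++\xi^-)$, where the $b_1$-entry of $\xi^\pm$ is $\pm a$. We show that
$$H_i(G\xi)+\tfrac a2\le\tfrac12H_{i+1}(\xi^+)+\tfrac12H_{i+1}(\xi^-). \tag{17}$$

Consider the lap just described, and a second version in which the disturbance also releases one subsystem. The two histories agree until the release. After it, the only controller choice left in the lap is at $e$. The second census $x^1$ therefore differs from $x^0$ only in having one subsystem at $o_{b_1}^\varepsilon$ instead of $p_0$, for some sign $\varepsilon$. Hence
$$\langle\xi^{\varepsilon},x^1\rangle+\langle\xi^{-\varepsilon},x^0\rangle=2\langle\xi,x^0\rangle+a\ge2H_i(G\xi)+a,$$
which proves (17).

**Step 5: Accumulation.** Let $c_i(a)=H_i(\xi_0(\mathbf 1,a))$, and fix $i<N$. Consider the vectors $\sigma$ with $\sigma_{k+1}=1$. Each is nonzero over $\mathbb F_2$, so it lies in the orbit of $\mathbf 1$ under $A$. By (13) and (16),
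$$H_{i+1}(G\xi_0(\sigma,a))\le c_{i+1}(a).$$
Applying (17) to (14) gives, for $j=1$ and all such $\sigma$,
$$H_i(G\xi_j(\sigma,a))\le c_{i+1}(a)-\tfrac a2 .$$
This bound extends to $j=2,\dots,k$ by induction, using (16), (14) and the convexity of $H_i$. For $j=k$, equation (15) turns it into
$$c_{i+1}(a)\ge c_i(\theta a)+\tfrac a2.$$
Iterating this inequality and using $c_0=0$, we obtain
$$c_N(1)\ge\tfrac12\sum_{t=0}^{N-1}\theta^t=2^{k-2}(1-\theta^N).$$

Take a census attaining $c_N(1)$. Suppose that it has $N_+$ subsystems at the states of $X$, $N_-$ at the other output states, and $N_0$ at $p_0$. Whatever input is applied, the two counts sum to
$$2N_++N_0=N+(N_+-N_-)=N+c_N(1).$$
One of them therefore exceeds $N/2$ by at least $2^{k-3}(1-\theta^N)$. Since
$$1-\theta^N\ge1-\exp(-N2^{1-k})\ge\tfrac12\min(1,N2^{1-k}),$$
the excess is at least $\min(2^{k-4},N/8)$. ∎
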